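# Sender and receiver core scores for directed graphs: global kernel optimization beyond the Perron–Frobenius range

Claude

*Autonomous unpublished manuscript*

## Abstract

Core scores can be defined by maximizing a sum of edge kernels on a $p$-norm sphere. For the power mean kernel with exponent $\alpha$, the nonlinear spectral method is known to find the global maximum when $p>\alpha$. This excludes the ideal kernel $\max\{x,y\}$. We show that the restriction disappears when each node of a directed network has a sender score and a receiver score, normalized jointly. For fixed $p>1$ and any convex, monotone, homogeneous kernel, one minimum cut gives the global maximum to relative accuracy $\varepsilon$ in time $(m/\varepsilon^2)^{1+o(1)}$, where $m$ is the number of edges. The ideal kernel can be optimized exactly. We then classify all smooth, monotone, homogeneous kernels. Unless P = NP, the two-score problem has an approximation scheme precisely when the kernel is convex or satisfies a Perron–Frobenius type concavity condition. With one score per node, only the second family is tractable. We also obtain sharp bounds for the ideal one-score problem, and reduce the additive error for minimum entropy orientation from one bit to $0.722$ bits in expectation.

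**Keywords:** Directed network, Core–periphery, Nonlinear Perron–Frobenius, Minimum cut, Complexity dichotomy

## Introduction

A network has core–periphery structure when most of its edges touch a distinguished set of nodes (Borgatti and Everett 2000). A graded version of this idea asks for node scores such that each edge has at least one high-scoring end. The natural reward for an edge is then the larger of its two scores (Rombach et al. 2017).

Tudisco and Higham (2019a) replaced this maximum by a power mean with exponent $\alpha$, and constrained the $p$-norm of the scores. They proved that a nonlinear power method reaches the global optimum if $p>\alpha$. The method was later extended to directed and weighted graphs (Tudisco and Higham 2019b), hypergraphs (Tudisco and Higham 2023) and multilayer networks (Bergermann and Tudisco 2024), under conditions of the same type. The directed paper points out the resulting conflict. A faithful kernel needs a large $\alpha$, informative scores need a moderate $p$, and the theory does not allow both.

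The objective in that paper depends only on $A+A^T$, so it ignores the direction of the edges. Several authors have proposed separate notions of coreness for sending and for receiving (Boyd et al. 2010; Lee et al. 2014; Elliott et al. 2020).

In this work we show that making this separation also resolves the conflict between $\alpha$ and $p$. With two jointly normalized scores per node, the global optimum can be approximated efficiently for every $\alpha$ and every fixed $p>1$. It can be found exactly for $\alpha=\infty$, although spurious local maxima exist.

We also prove a converse. Among smooth kernels, the family covered by our algorithm and the Perron–Frobenius family are the only tractable ones, unless P = NP. Thus the Perron–Frobenius condition is the true computational boundary for one score, but not for two.

The algorithm uses classical tools:

- the link between convexity and submodularity for homogeneous functions, which goes back to Choquet (see König 2003);
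- optimization on lattices (Topkis 1978; Bach 2019);
- cut formulations for ordered labels (Ishikawa 2003; Schlesinger and Flach 2006).

Reversing the order on one side of a bipartite graph is familiar from vertex cover. Our contribution to the algorithm is to observe that homogeneity removes the norm constraint, after which these tools apply.

The closest precedent for the classification is the dichotomy of Thapper and Živný (2016). It concerns finite label sets without a global constraint, and does not cover our setting. The idea of turning two coexisting states into a reduction from maximum cut is borrowed from Sly (2010).

The paper proceeds as follows. After the "Notation" section, the "Sender and receiver scores via kernel optimization" section defines the problem. The next two sections relate it to centrality measures and to likelihood. The main results are in the "Global optimization by minimum cuts" and "Classification of kernels" sections. The "Consequences for a single score" section returns to the original model, and an example and a conclusion follow. Proofs are in the Appendix.

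## Notation

A network has nodes $1,\dots,n$, a weight matrix $A\ge0$ and $m\ge1$ edges. The entry $A_{ij}$ is the weight of the edge $i\to j$. We write $d^{\rm out}=A\mathbb 1$ and $d^{\rm in}=A^T\mathbb 1$. A network is *pure* if no node has both incoming and outgoing edges. Powers and inequalities of vectors are taken entrywise. Throughout, $p>1$ is fixed and $q=p/(p-1)$.

A *kernel* is a continuous function $\kappa:[0,\infty)^2\to[0,\infty)$ that is nondecreasing in each variable and satisfies $\kappa(tx,ty)=t\kappa(x,y)$ for $t\ge0$. We normalize $\kappa(1,1)=1$, and do not require symmetry. Algorithms access $\kappa$ by evaluating it. A kernel is called

- *$p$-concave* if $(S,R)\mapsto\kappa(S^{1/p},R^{1/p})^p$ is concave;
- *smooth* if it is $C^2$ on $(0,\infty)^2$ and $\partial_2\kappa$ is continuous on $\{x\ge0,\ y>0\}$.

The main examples are the power means
$$\kappa_\alpha(x,y)=\Big(\frac{x^\alpha+y^\alpha}{2}\Big)^{1/\alpha},$$
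with limits $\kappa_0(x,y)=\sqrt{xy}$ and $\kappa_\infty(x,y)=\max\{x,y\}$. The kernel $\kappa_\alpha$ is smooth for finite $\alpha$. It is convex if and only if $\alpha\ge1$, and $p$-concave if and only if $\alpha\le p$.

## Sender and receiver scores via kernel optimization

The one-score problem of Tudisco and Higham (2019b), for a general kernel, is
$$M_1(A)=\max\Big\{f(x)=\sum_{i,j}A_{ij}\,\kappa(x_i,x_j)\ :\ x\ge0,\ \|x\|_p=1\Big\}.\tag{1}$$
We give node $i$ a sender score $x_i$ and a receiver score $y_i$, and consider
$$M_2(A)=\max\Big\{F(x,y)=\sum_{i,j}A_{ij}\,\kappa(x_i,y_j)\ :\ x,y\ge0,\ \|x\|_p^p+\|y\|_p^p=1\Big\}.\tag{2}$$
For $\kappa_\infty$, an edge is rewarded if it leaves a core sender or enters a core receiver.

Problem (2) is problem (1) on the pure network obtained by splitting each node into its two roles. On a pure network the two problems coincide.

Write $z=(x,y)$ and
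$$L(z)=F(z)-\|z\|_p^p.\tag{3}$$
If $\|z\|_p=1$, homogeneity shows that $t\mapsto L(tz)$ is largest at $t=(F(z)/p)^{q-1}$. Therefore
$$L^\star:=\max_{z\ge0}L(z)=(p-1)(M_2/p)^q,\tag{4}$$
and the solutions of (2) are the normalized maximizers of $L$. Moreover, if $L(z)\ge(1-\varepsilon)L^\star$ with $0<\varepsilon<1$, then $F(z/\|z\|_p)\ge(1-\varepsilon)M_2$. The same statements hold for (1). In (3), two scores interact only if they share an edge.

## Connection with degrees, hubs and authorities

For $\alpha=1$ the objective in (2) is $\frac12(x^Td^{\rm out}+y^Td^{\rm in})$. By Hölder's inequality, the solution is proportional to $(d^{\rm out},d^{\rm in})^{q-1}$.

For $\alpha=0$ and the limiting value $p=1$, the objective is $\sqrt{x}^{\,T}A\sqrt y$. It is maximized when $\sqrt x$ and $\sqrt y$ are leading left and right singular vectors of $A$ of equal length. These are the hub and authority vectors of Kleinberg (1999).

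So (2) extends the standard directed centralities in the way that (1) extends degree and eigenvector centrality.

## Logistic random model with two scores

Fix $\beta>0$ and $c\in\mathbb R$. Given $x$ and $y$, include each edge $i\to j$, loops allowed, independently with probability
$$\Pr(i\to j)=\frac1{1+e^{\,c-\beta\kappa(x_i,y_j)}}.$$
The log-likelihood of an unweighted network is
$$\beta F(x,y)-cm-\sum_{i,j}\log\big(1+e^{\beta\kappa(x_i,y_j)-c}\big).$$
Permuting the entries of $x$, and separately those of $y$, changes neither the last sum nor the constraint in (2). This is the argument of Tudisco and Higham (2019b, Theorem 1), and it gives the following.

**Proposition 1** *Let $(x,y)$ solve (2) for an unweighted network. Then $(x,y)$ has the largest likelihood among all pairs of rearrangements of $x$ and $y$.*

Here the score values are produced by (2). The proposition does not address the reordering problem with prescribed values.

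## Global optimization by minimum cuts

Our first result places no relation between the kernel and $p$.

**Theorem 1** *Let $\kappa$ be a convex kernel and $0<\varepsilon<1/2$. For every network, a feasible point of (2) with value at least $(1-\varepsilon)M_2$ is obtained from one minimum cut in a graph with*
$$O\big(m\,\varepsilon^{-2}\log^2(m/\varepsilon)\big)$$
*arcs. It can be computed with high probability in time $(m/\varepsilon^2)^{1+o(1)}$. The implied constants depend only on $p$.*

In particular, the cost is uniform over $1\le\alpha\le\infty$.

For the ideal kernel no approximation is needed. An *assignment* gives each edge either to its sender or to its receiver. Its *load vector* $g\in\mathbb R^{2n}$ records the total weight given to each node in each role.

**Theorem 2** *Let $\kappa=\kappa_\infty$. Then $M_2$ is the maximum of $\|g\|_q$ over all assignments, and the solutions of (2) are the normalized vectors $g^{q-1}$ of the optimal assignments.*

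*An optimal assignment can be found with a number of arithmetic operations, comparisons and evaluations of $t^q$ that is polynomial in $m$. For an unweighted network, one minimum cut in a graph with*
$$O\Big(\sum_{i\to j}\min\{d_i^{\rm out},d_j^{\rm in}\}\Big)=O(m^{3/2})$$
*arcs suffices.*

When $q$ is an integer, as for $p=2$, and the weights are rational, this is an exact polynomial-time algorithm in the bit model.

## Classification of kernels

If $\kappa$ is $p$-concave, taking the $p$th powers of the scores as variables turns (1) and (2) into concave maximization problems on a simplex. This hidden concavity covers the range of the nonlinear spectral method. Theorem 1 gives a second, different source of tractability. Our main result says that there is no third.

**Theorem 3** *Fix $p>1$ and a smooth kernel $\kappa$, and consider networks with rational weights.*

*(a) If $\kappa$ is convex or $p$-concave, then (2) has a fully polynomial approximation scheme. Otherwise there is $\varepsilon_0>0$ such that approximating $M_2$ within a factor $1-\varepsilon_0$ is NP-hard.*

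*(b) If $\kappa$ is $p$-concave, then (1) has a fully polynomial approximation scheme. Otherwise there is $\varepsilon_0>0$ such that approximating $M_1$ within a factor $1-\varepsilon_0$ is NP-hard.*

The constant $\varepsilon_0$ depends on $\kappa$ and $p$. Hardness holds even when the conditions fail only on narrow ranges of score ratios, whatever the kernel does elsewhere.

**Corollary 1** *For the power means, (2) has a fully polynomial approximation scheme for every $\alpha\in(-\infty,\infty]$. If $\alpha$ is finite and P $\ne$ NP, then (1) has a polynomial-time approximation scheme if and only if $\alpha\le p$.*

Thus, for finite $\alpha$, the condition of Tudisco and Higham cannot be weakened in their model by any efficient algorithm, apart from its endpoint.

## Consequences for a single score

Let $\kappa$ be symmetric. If the underlying graph is bipartite, we can direct all edges from one side to the other without changing $f$. The network is then pure, so Theorems 1 and 2 apply to (1) itself.

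For general networks, put $W=(A+A^T)/2$, and let $F_W$ be the objective of (2) for $W$. The two-score problem for $W$ bounds both the solutions and the value of (1).

**Theorem 4** *Let $\kappa$ be a symmetric convex kernel.*

*(a) The function $F_W(x,y)-\frac12(\|x\|_p^p+\|y\|_p^p)$ has a nonnegative maximizer $(x^+,x^-)$ such that every nonnegative maximizer $z$ of $f(z)-\|z\|_p^p$ satisfies $x^-\le z\le x^+$.*

*(b) If $\kappa=\kappa_\infty$ and the network has no loops, then $B=2^{1/p}M_2(W)$ satisfies*
$$\Big(\frac2{q+1}\Big)^{1/q}B\le M_1(A)\le B.$$
*The constant on the left is best possible for every $p$.*

Part (a) is a persistency statement of the kind introduced by Nemhauser and Trotter (1975); see Kohli et al. (2008) for ordered labels. The rounding in part (b) is in the spirit of Bansal et al. (2021).

The limit $p\to\infty$ leads to a known problem. Orient a loopless graph whose edge weights sum to one, and let $g_v$ be the weight directed to $v$. As $q\to1$, we have $\log\|g\|_q=-(q-1)H+o(q-1)$, where $H=-\sum_vg_v\log g_v$. Minimizing $H$ is the minimum entropy orientation problem. Cardinal et al. (2008) proved it NP-hard and gave an algorithm with additive error one bit, the best bound known to us. Borsik and Madarasi (2025) study related indegree objectives.

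**Theorem 5** *On bipartite graphs, a minimum entropy orientation can be found with polynomially many arithmetic operations, comparisons and logarithms. On general graphs, for any fixed $\varepsilon>0$, a randomized polynomial-time algorithm has expected additive error at most $\frac12\log_2e+\varepsilon$ bits, where $\frac12\log_2e<0.722$.*

## A small example

Let a hub send one edge to each of four nodes. Let each of these also receive edges from two private senders that have no other edges. Take $\kappa=\kappa_\infty$ and $p=2$.

An optimal assignment gives nothing to the private senders. If the hub keeps $j$ edges, then
$$\|g\|_2^2=j^2+4j+9(4-j)=j^2-5j+36.$$
The unique optimum is $j=0$. So the node of largest degree has score zero.

Giving each edge to its end of larger degree yields $j=4$, with value $32$. At the corresponding scores, the two ends of every edge differ. Hence $F$ is linear nearby and the point is a local maximizer. The minimum cut avoids this trap.

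## Conclusion

Separating sender and receiver scores makes the ideal core–periphery kernel globally optimizable on every directed network. For smooth kernels, Theorem 3 determines exactly when the one-score and two-score problems have approximation schemes, assuming P $\ne$ NP.

The joint normalization in (2) is essential to our argument. We have not treated separate constraints on $x$ and $y$, or maximum likelihood ranking with prescribed score values. We have also not tested the method on data.

## Appendix: Theorem proofs

### A submodularity inequality

**Lemma 1** *If $\kappa$ is a convex kernel, $0\le x<x'$ and $0\le y<y'$, then*
$$\kappa(x,y)+\kappa(x',y')\le\kappa(x',y)+\kappa(x,y').$$

*Proof* Let $P=(x',y)$ and $Q=(x,y')$, and put
$$a=\frac{x(y'-y)}{x'y'-xy},\qquad b=\frac{y(x'-x)}{x'y'-xy}.$$
Then $a,b\in[0,1]$, $(x,y)=aP+bQ$ and $(x',y')=(1-a)P+(1-b)Q$. A convex homogeneous function is subadditive. Apply this to both decompositions and add. □

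### Proof of Theorem 1

Scale the largest weight to one and delete roles without edges, leaving at most $2m$ variables. Then $2^{-1/p}\le M_2\le m$, so $L^\star$ is bounded below by a positive constant. A maximizer $z$ of $L$ satisfies $\|z\|_p^p=L^\star/(p-1)$, and its entries are at most $m^{q-1}$.

Take the grid $t_a=(\varepsilon/m)(1+\varepsilon)^a$ for $0\le a\le K$, where $K=O(\varepsilon^{-1}\log(m/\varepsilon))$ is minimal with $t_K\ge m^{q-1}$. Rounding $z$ up to the grid does not decrease $F$. It raises the penalty to at most $(1+\varepsilon)^p\|z\|_p^p+2\varepsilon$. So some grid point has $L\ge(1-O(\varepsilon))L^\star$.

Encode a grid point by $X_{ia}=1[x_i\ge t_a]$ and $Y_{jb}=1[y_j\ge t_b]$ for $1\le a,b\le K$. Telescoping gives
$$\kappa(x_i,y_j)=\kappa(x_i,t_0)+\kappa(t_0,y_j)-\kappa(t_0,t_0)-\sum_{a,b}w_{ab}X_{ia}Y_{jb},$$
where
$$w_{ab}=\kappa(t_a,t_{b-1})+\kappa(t_{a-1},t_b)-\kappa(t_a,t_b)-\kappa(t_{a-1},t_{b-1}).$$
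By Lemma 1, $w_{ab}\ge0$. Any function of a single score is affine in the indicators of that score. Hence
$$-L=\sum_{i,j,a,b}A_{ij}w_{ab}X_{ia}Y_{jb}+\text{an affine function of }(X,Y).\tag{5}$$

Create a source, a sink and one vertex for each indicator. Let the source side of a cut consist of the source, the $X_{ia}$ equal to one and the $Y_{jb}$ equal to zero. Add three kinds of arcs:

- An arc $X_{ia}\to Y_{jb}$ of capacity $A_{ij}w_{ab}$ represents each product in (5).
- An arc from the source or to the sink represents each linear term, up to a constant.
- Arcs $X_{i,a+1}\to X_{ia}$ and $Y_{jb}\to Y_{j,b+1}$ of infinite capacity force the indicators to encode a grid point.

A minimum cut therefore maximizes $L$ over the grid.

There are $N=O(mK^2)$ arcs. Rounding the finite capacities to multiples of $\varepsilon/N$ changes every finite cut by at most $\varepsilon=O(\varepsilon)L^\star$. After scaling, they are integers bounded by a polynomial in $m/\varepsilon$. Each infinite capacity can be replaced by one more than their sum. For such capacities, a minimum cut can be found with high probability in time $N^{1+o(1)}$ (Chen et al. 2022). Rescaling $\varepsilon$ and using the remark after (4) completes the proof. □

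### Proof of Theorem 2

We have $F(z)=\max_g g^Tz$, where $g$ ranges over load vectors. Hölder's inequality and its equality case give the first assertion.

Describe an assignment by the set $S$ of edges given to their senders. Each load is a nonnegative additive function of $S$ or of its complement. A convex function of a nonnegative additive set function is supermodular, and complementation preserves supermodularity. Thus, for every convex $\psi$,
$$S\longmapsto\sum_v\psi(g_v(S))\tag{6}$$
is supermodular. It can be maximized with polynomially many evaluations, arithmetic operations and comparisons (Iwata et al. 2001). Take $\psi(t)=t^q$.

Every maximizer of $L$ has the form $(g/p)^{q-1}$. In the unweighted case it therefore lies on the grid $t_a=(a/p)^{q-1}$, where $a$ runs from zero to the degree of the role concerned. On this grid,
$$\max\{x_i,y_j\}=x_i+y_j-\sum_{a\ge1}(t_a-t_{a-1})X_{ia}Y_{ja}.$$
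So the preceding cut construction is exact. It needs $\min\{d_i^{\rm out},d_j^{\rm in}\}$ arcs for the edge $i\to j$, and $O(m)$ other arcs. The sum of these minima is $O(m^{3/2})$ (Chiba and Nishizeki 1985). Giving each edge to an end of largest score then yields an optimal assignment. □

### Proof of Theorem 3

The convex case follows from Theorem 1, with any polynomial-time cut algorithm. In the $p$-concave case we maximize a concave function on a simplex, which the ellipsoid method does to any accuracy in polynomial time (Grötschel et al. 1988).

Assume from now on that $\kappa$ is not $p$-concave. We reduce maximum cut to (1). When $\kappa$ is also not convex, the networks that we build will be pure, which proves hardness of (2).

A *gadget* is a loopless network with node weights $b_i>0$ and objective
$$\sum_{i,j}A_{ij}\kappa(z_i,z_j)-\sum_ib_iz_i^p,\qquad z\ge0.\tag{7}$$
The first sum grows at most linearly, so (7) attains its maximum on every nonempty closed set. Some nodes are *terminals*. The *value function* of the gadget is the maximum of (7) for given terminal scores. Until Step 6 we also allow *frozen* nodes, whose scores are prescribed positive numbers.

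The plan is to create a kink in a value function, and to hold a terminal so close to the kink that only its two sides matter. We then couple two such terminals so that they prefer opposite sides.

**Step 1: an edge with two optimal states.** Let $h(S,R)=\kappa(S^{1/p},R^{1/p})^p$. This function is homogeneous and not concave, so $t\mapsto h(t,1-t)$ is not concave on $[0,1]$. Its least concave majorant has an affine piece that touches it at two points $t_1<t_2$ and lies strictly above it at some $t_0\in(t_1,t_2)$. Extending that piece homogeneously gives
$$h(S,R)\le\lambda S+\mu R\qquad(S,R\ge0),$$
with equality on the rays corresponding to $t_1$ and $t_2$, and strict inequality on the ray corresponding to $t_0$.

Clearly $\lambda,\mu\ge0$. If $\mu=0$, equality on the ray $t_2$ and monotonicity in $R$ would force equality on the ray $t_0$. So $\mu>0$, and similarly $\lambda>0$.

Put $\ell(s,r)=\kappa(s,r)-\lambda s^p-\mu r^p$. With $v=\lambda s^p+\mu r^p$ we have $\ell\le v^{1/p}-v$, and the right side has a unique maximizer $v_0>0$. Hence the maximizers of $\ell$ are exactly the points with $v=v_0$ for which $(s^p,r^p)$ lies on a ray of equality. It follows that:

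- among the maximizers, $r$ determines $s$;
- there are maximizers $(s_1,r_1)$ and $(s_2,r_2)$ with $s_1<s_2$ and $r_1>r_2$;
- for some $\theta\in(s_1,s_2)$, no maximizer has $s=\theta$.

In particular $\kappa$ is not concave, since otherwise $\ell$ would be strictly concave.

**Step 2: a value function with a kink.** Let $u(s)=\max_r\ell(s,r)$. Choose $\delta>0$ such that $J=[\theta-\delta,\theta+\delta]\subset(s_1,s_2)$ contains no maximizer of $u$. For small $\epsilon>0$ and $|\nu|\le\lambda/2$, define
$$G(s;y,\nu)=u(s)+\epsilon\,\ell(s,y)-\nu s^p,$$
$$\Delta(y,\nu)=\max_{s\ge\theta+\delta}G(s;y,\nu)-\max_{0\le s\le\theta-\delta}G(s;y,\nu).$$
The function $\Delta$ is continuous. Increasing $\nu$ by $t$ lowers it by at least $c_0t$, where $c_0=(\theta+\delta)^p-(\theta-\delta)^p$. Also $\Delta(y,0)\to0$ as $\epsilon\to0$, uniformly for $y\in[r_2,r_1]$.

So, for small $\epsilon$, the equation $\Delta(y,\nu)=0$ has a unique root $\nu(y)$. This root is continuous on $[r_2,r_1]$, and tends uniformly to zero with $\epsilon$. Fix $\epsilon$ so small that $G(\cdot\,;y,\nu(y))$ never has a maximizer in $J$. Both maxima in $\Delta(y,\nu(y))$ are then global maxima.

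At $y=r_1$ and $\nu=0$, both terms of $G$ are maximal at $s_1$, and the second is maximal only there. Hence $\Delta(r_1,0)<0$ and $\nu(r_1)<0$. Similarly $\nu(r_2)>0$.

Suppose that, for each $y\in(r_2,r_1)$, all maximizers $s$ of $G(\cdot\,;y,\nu(y))$ had the same value of $\partial_2\kappa(s,y)$. By the envelope theorem (Danskin 1967), the right and left derivatives of a maximum in a parameter are the largest and smallest partial derivatives over its maximizers. The theorem applies because the maximizers stay in a compact set and $\partial_2\kappa$ is continuous. We would obtain
$$|\nu(y+t)-\nu(y)|\le|\Delta(y+t,\nu(y))|/c_0=o(t).$$
Then $\nu$ would be constant, which is a contradiction.

Hence, for some $y_0>0$, the function $y\mapsto\max_sG(s;y,\nu(y_0))$ has a larger right derivative than left derivative at $y_0$. It is the value function of a gadget with one sender $s$, one receiver $r$ and a terminal receiver $y$. Adding a real multiple of $y^p$, we obtain a function $w$ with
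$$w(y_0+t)=w(y_0)+\gamma|t|+o(t),\qquad\gamma>0,\tag{8}$$
and $w(y)\le C(1+y^p)$ for all $y\ge0$. The added multiple will be absorbed into the weight of the terminal in Step 5.

**Step 3: pinning a node.** We claim that a sender joined to one frozen receiver can be given an objective whose unique maximizer is any prescribed positive number, with negative second derivative there. We call this a *pin*.

The function $k(t)=\kappa(t^{1/p},1)$ is nondecreasing and grows sublinearly. It is not constant, since $\kappa$ is not linear. For small $b>0$, all maximizers of $k(t)-bt$ are therefore positive. The maximum value is convex in $b$, so the maximizer is unique for all but countably many $b$. By Sard's theorem applied to $k'$, the second derivative at the maximizer is nonzero for almost every such $b$. Finally, the identity
$$c^{p-1}\kappa(z,c)-bz^p=c^p\big(\kappa(z/c,1)-b(z/c)^p\big)$$
moves the maximizer to any positive position. The same argument pins a receiver using a frozen sender.

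**Step 4: a weak repulsive coupling.** By homogeneity, the Hessian of $\kappa$ at $(x,y)$ is
$$-\partial_{12}\kappa(x,y)\begin{pmatrix}y/x&-1\\-1&x/y\end{pmatrix},$$
and the sign of $\partial_{12}\kappa$ depends only on $x/y$. Since $\kappa$ is not concave, this sign is negative on an open interval $I$ of ratios. If $\kappa$ is not convex, it is positive at some ratio $\varrho_+$.

Take a path with nodes $0,\dots,N$, each edge directed from its odd end to its even end. Choose target scores $\zeta_i>0$ with $\zeta_0=y_0$. If $\varrho_i$ is the ratio of sender target to receiver target on the $i$th edge, then
$$\zeta_N=y_0\,\varrho_1\varrho_2^{-1}\varrho_3\varrho_4^{-1}\cdots.$$
We choose the ratios as follows.

- For part (a), take $N$ even, $\varrho_1=\varrho_+$, and all other ratios in $I$.
- For part (b), take $N$ odd and all ratios in $I$.

Quotients of two elements of $I$ fill a neighborhood of one. So, for large $N$, we can arrange that $\zeta_N=y_0$. In both cases the product of the values of $\partial_{12}\kappa$ along the path is negative.

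Pin each interior node at its target, in the role that it has on the path. Give both ends the same receiver pin at $y_0$, and make them terminals. Give the path edges weight $\eta>0$. Finally, change the node weights by $O(\eta)$ so that the gradient of (7) vanishes at $\zeta$. In case (a) this gadget is pure.

Without the path, the objective falls below its maximum by at least $c\|z-\zeta\|^2$ near $\zeta$, and by at least $c(1+\|z\|^p)$ elsewhere, for some $c>0$. For small $\eta$ these bounds persist with a smaller $c$. Thus $\zeta$ remains the unique global maximizer.

The Hessian at $\zeta$ is negative definite and tridiagonal, with off-diagonal entries $\eta\,\partial_{12}\kappa$. By the implicit function theorem, the value function is $C^2$ near $(y_0,y_0)$, and its Hessian there is the Schur complement on the terminals. Eliminating a node with diagonal entry $-D<0$ replaces its two off-diagonal entries $h_1,h_2$ by $h_1h_2/D$. The final off-diagonal entry is therefore negative, and it is $O(\eta)$. The diagonal entries tend to a negative constant as $\eta\to0$.

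Join two copies in parallel, with the terminals exchanged. This gives a symmetric value function $V_0$ with unique maximizer $(y_0,y_0)$, at which its Hessian is
$$-\begin{pmatrix}d&e\\e&d\end{pmatrix},\qquad 0<e<d.\tag{9}$$
Moreover $e/d\to0$ as $\eta\to0$.

**Step 5: magnifying the kink.** For large $K$, the function
$$V_K(y,y')=KV_0(y,y')+w(y)+w(y')$$
is the value function of a gadget with positive node weights. By (8) and (9),
$$\Omega_K(\xi,\xi')=K\big[V_K(y_0+\xi/K,\ y_0+\xi'/K)-V_K(y_0,y_0)\big]$$
converges locally uniformly, as $K\to\infty$, to
$$\Omega(\xi,\xi')=\gamma(|\xi|+|\xi'|)-\tfrac d2(\xi^2+\xi'^2)-e\,\xi\xi'.$$
The growth bounds in Steps 2 and 4 show that $\Omega_K$ is negative outside a fixed ball for all large $K$.

Put
$$a=\frac\gamma{d-e},\qquad\omega=\frac{\gamma^2}{d-e},\qquad c_1=\frac{2e\gamma^2}{d^2-e^2},\qquad c_2=\frac{2e\gamma^2}{(d-e)^2}.$$
Maximizing a concave quadratic on each quadrant gives
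$$\begin{aligned}&\Omega\le\omega\ \text{ everywhere},&&\Omega\le\omega-c_1\ \text{ when }\xi\xi'\ge0,\\&\Omega(a,-a)=\Omega(-a,a)=\omega,\qquad&&\Omega(a,a)=\Omega(-a,-a)=\omega-c_2.\end{aligned}\tag{10}$$

There are constants $0<a_1<a_2$ such that the following cases are NP-hard to distinguish for a graph with edge set $E$ (Håstad 2001):

- some bipartition leaves at most $a_1|E|$ edges uncut;
- every bipartition leaves at least $a_2|E|$ edges uncut.

Since $c_2/c_1=(d+e)/(d-e)$, we can fix $\eta$ so that $\tau=(c_1a_2-c_2a_1)/4$ is positive. Since $\omega-c_1>0$, we can then fix $K$ so that $\Omega_K$ satisfies all of (10) with error less than $\tau/2$.

**Step 6: removing frozen nodes.** In the edge gadget $\ell$ of Step 1, replace $\lambda$ by some $\lambda'\in(0,\lambda)$. Every maximizer then has $s\ge s_2>0$. As in Step 3, all maximizers have the same $s$ for all but countably many $\lambda'$. Multiplying the edge weight by $c^{p-1}$ multiplies the maximizers by $c$. So there is an edge gadget whose sender takes any prescribed positive score at every maximizer. The same holds for its receiver.

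Replace each frozen node by the corresponding end of such a gadget, with all weights of that gadget multiplied by $T$. Subtract the maxima of these auxiliary gadgets from the objective. As $T\to\infty$, the maximum over any fixed closed set of terminal scores converges to its value with frozen nodes. Indeed, it is never smaller than that value, the maximizers stay bounded, and each of their limit points must maximize every auxiliary gadget.

These maxima are also continuous in the weights. We may therefore fix $T$ and then make all weights rational. We obtain one fixed gadget, without frozen nodes, and a constant $V^\circ$ with the following property. If $V$ is its value function, then
$$K\big[V(y_0+\xi/K,\ y_0+\xi'/K)-V^\circ\big]$$
satisfies (10) with error at most $\tau$. In case (a) the gadget is pure and both terminals are receivers.

**Step 7: the reduction.** Given a graph without isolated vertices, place a copy of the gadget on each edge. Identify the terminals that belong to the same vertex, adding their node weights. Let $\Lambda$ be the maximum of (7) for the resulting network.

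In the first case of Step 5, give the two sides of the bipartition the scores $y_0\pm a/K$. This shows that
$$K(\Lambda/|E|-V^\circ)\ge\omega-c_2a_1-\tau.$$
In the second case, split the vertices according to whether their optimal score is at least $y_0$. This shows that
$$K(\Lambda/|E|-V^\circ)\le\omega-c_1a_2+\tau.$$
The two bounds differ by $2\tau$, and $0<\Lambda\le|E|\max V$. So the cases are separated by a constant factor in $\Lambda$.

It remains to remove the node weights. Scale all weights so that the $b_i$ are integers. Replace node $i$ by $b_i$ copies of weight one, and give weight $A_{ij}/(b_ib_j)$ to the edge from each copy of $i$ to each copy of $j$. Equal scores on the copies reproduce the old objective. Conversely, for any scores on the copies, selecting one copy of each node independently and uniformly gives an old objective whose expectation is the new objective. Hence the maxima agree.

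The new network has polynomial size, and it is pure if the old one was. By (4), a constant gap in $\Lambda$ is a constant gap in $M_1$. For a pure network $M_1=M_2$. □

### Proof of Theorem 4

(a) Call the function in the statement $\tilde L$. Order pairs by setting $(x,y)\preceq(x',y')$ when $x\le x'$ and $y\ge y'$. By Lemma 1, $\tilde L$ is supermodular in this order:
$$\tilde L(Z\wedge P)+\tilde L(Z\vee P)\ge\tilde L(Z)+\tilde L(P).\tag{11}$$
Its maximizers thus form a compact sublattice, which has a greatest element $P=(x^+,x^-)$. By symmetry, $P'=(x^-,x^+)$ is also a maximizer. Hence $P'\preceq P$, that is, $x^-\le x^+$.

Let $z$ maximize $f(z)-\|z\|_p^p=\tilde L(z,z)$, and put $Z=(z,z)$. Suppose that $Z\preceq P$ fails. Then $Z\vee P$ is not a maximizer, so (11) gives $\tilde L(Z\wedge P)>\tilde L(Z)$. A second use of (11) gives
$$\tilde L\big((Z\wedge P)\vee P'\big)\ge\tilde L(Z\wedge P)>\tilde L(Z).$$
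But $(Z\wedge P)\vee P'=(\hat z,\hat z)$, where $\hat z$ is $z$ clipped entrywise to $[x^-,x^+]$. This contradicts the choice of $z$. So $Z\preceq P$, which is the claim.

(b) The upper bound follows from $f(x)=F_W(x,x)$. For the lower bound, let $(x,y)$ solve (2) for $W$, and set $s_i=(x_i^p+y_i^p)^{1/p}$, so that $\|s\|_p=1$. Hölder's inequality gives
$$\max\{x_i,y_j\}+\max\{x_j,y_i\}\le2^{1/q}(s_i^p+s_j^p)^{1/p}.$$
Therefore $B\le\sum_{i,j}A_{ij}(s_i^p+s_j^p)^{1/p}$.

Let the $U_i$ be independent with $\Pr(U_i\le t)=t^{p-1}$ on $[0,1]$, and put $z_i=s_iU_i$. For $0\le b\le a$ with $a>0$, and $t=(b/a)^p$, direct integration gives
$$\frac{\mathbb E\max\{aU_1,bU_2\}}{(a^p+b^p)^{1/p}}=\frac{p-1}{p}\cdot\frac{1+t/(2p-1)}{(1+t)^{1/p}}.$$
The derivative of the right side has the sign of $t-1$. Its minimum on $[0,1]$ is therefore its value at $t=1$, namely $2^{1/q}/(q+1)$. Also $\mathbb E\|z\|_p^p=1/(q+1)$. By Jensen's inequality,
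$$\frac{2^{1/q}}{q+1}B\le\mathbb Ef(z)\le M_1\,\mathbb E\|z\|_p\le M_1(q+1)^{-1/p},$$
which is the stated bound.

For sharpness, take $A_{ij}=1$ for all $i\ne j$. For scores in decreasing order, $f(x)=\sum_i2(n-i)x_i$. Hence $M_1\sim2n^{1+1/q}(q+1)^{-1/q}$. Taking $x$ constant and $y=0$ gives $B\ge2^{1/p}(n-1)n^{1/q}$. Let $n\to\infty$. □

### Proof of Theorem 5

On a bipartite graph, maximize (6) with the convex function $\psi(t)=t\log t$.

For a general graph with edge weights $w_{uv}$, maximize the concave function
$$\Gamma(s)=\sum_{uv}w_{uv}\log(s_u+s_v)$$
on the probability simplex. The ellipsoid method gives a positive vector $s$ within any fixed additive error of the maximum. If $g$ comes from an optimal orientation, with entropy $H^\star$, then $\Gamma(g)\ge-H^\star$. So $\max\Gamma\ge-H^\star$.

Put $z_v=2s_vU_v$, with the $U_v$ independent and uniform on $[0,1]$. Direct each edge to its end with larger $z$, and let $H$ be the resulting entropy. Gibbs' inequality gives
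$$-H\ge\sum_{uv}w_{uv}\log\max\{z_u,z_v\}-\log\sum_vz_v.$$
By Jensen's inequality, $\mathbb E\log\sum_vz_v\le0$. For $0<b\le a$ and $t=b/a$, direct integration gives
$$\mathbb E\log\max\{2aU_1,2bU_2\}-\log(a+b)=\log2-1+\frac t2-\log(1+t).$$
The right side decreases on $[0,1]$ and equals $-\frac12$ at $t=1$. Thus $\mathbb EH\le-\Gamma(s)+\frac12$. Converting from natural logarithms to bits completes the proof. □
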